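# Low-rank Matrix Completion using Alternating Minimization with Late Reads

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating minimization is a standard way to complete a large low-rank matrix, partly because it distributes well: each row of one factor is a small least-squares fit against rows of the other factor. Its recovery guarantees assume that every fit sees the latest version of those rows. We ask what happens when a fit may instead see the previous version.

We first show that geometric convergence survives if each read is on time with probability at least $q>1/9$. An adversary may choose these probabilities adaptively, entry by entry, and no step size or damping is needed.

We then show that, without such a floor, timing alone determines the output. For every rank $k\ge2$ and matrices with well-spread singular vectors, an adversary who only delays reads, each by one round, can make the algorithm return any prescribed incoherent rank-$k$ matrix, up to a constant scale and a small entrywise error. This can be done from starts arbitrarily close to the truth, in logarithmically many rounds. At rank one, no pattern of delays can amplify a small initial error.

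## 1 Introduction

Alternating minimization fits $X=UV^\dagger$ to the observed entries of a matrix $M$ by solving for $V$ and $U$ in turn. Two features make it attractive at scale:

*(a) Locality:* A row of $V$ depends only on one column of the data and on the corresponding rows of $U$. Different rows can therefore live on different machines.

*(b) No tuning:* Every subproblem is solved exactly, so there is no step size. The factors need not even be normalized, since the iteration depends only on their column spans.

Jain, Netrapalli and Sanghavi [1] used the last observation (their Lemma 4.4) to analyze the method as a perturbed power iteration on subspaces. The observation has a premise: all rows that enter a fit must be written in the same basis. In a distributed run, this is enforced by a barrier after each half-step. Without the barrier, a fit may combine current rows with rows from the previous round. Both versions can span exactly the right subspace while their mixture does not.

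This paper asks **how much power over the output belongs to whoever decides which reads are late.** We allow the smallest possible delay, one round, and no corruption of data or arithmetic. If each read is on time with probability bounded away from $1/9$ from above, the scheduler cannot prevent recovery. If the scheduler is unconstrained and the rank is at least two, **it can choose the answer.** For example, it can obtain a negative multiple of $M$, reversing the predicted preferences of every user.

**Notations:** $A^\dagger$ is the transpose of $A$, $A^{-\dagger}$ is its inverse transpose, and $A^{(i)}$ is its $i$-th row, written as a column vector. We write $\|A\|_{\max}=\max_{ij}|A_{ij}|$, $\langle A,B\rangle=\operatorname{tr}(A^\dagger B)$, and $A\circ B$ for the entrywise product. The symbols $\operatorname{avg}_i$ and $\operatorname{avg}_j$ denote averages over $i\in[m]$ and $j\in[n]$, where $m\le n$.

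## 2 Our Results

We first describe the algorithm and its starting point. We then state the recovery guarantee, followed by the steering result.

Throughout, $M=U^*\Sigma^*V^{*\dagger}\in\mathbb R^{m\times n}$ has rank $k$ and satisfies $\sigma_1^*/\sigma_k^*\le\kappa$. It is $\mu$-incoherent in the sense of [1]: $\|U^{*(i)}\|\le\mu\sqrt{k/m}$ and $\|V^{*(j)}\|\le\mu\sqrt{k/n}$ for all $i,j$.

### Alternating Minimization with Late Reads

As in AltMinComplete [1, Algorithm 2], each half-step uses a fresh batch of entries. The batches $\Omega_0,\Omega_1,\dots$ are independent, and each contains every entry independently with probability $p$. We put
$$\gamma=\sqrt{\frac{\log n}{pm}},$$
and list the iterates in the order of their computation: $Z^{2t}=\widehat U^t$ and $Z^{2t-1}=\widehat V^t$.

> **Algorithm 1 (AltMinLate).** Input: $Z^0=\widehat U^0$.
>
> For $s=1,\dots,2T$:
> 1. The scheduler chooses $q^s\in[0,1]^{m\times n}$, with $q^1\equiv q^2\equiv1$.
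> 2. The batch $\Omega_s$ is drawn. Independently for each $(i,j)\in\Omega_s$, set $t_{ij}=s-1$ (*on time*) with probability $q^s_{ij}$, and $t_{ij}=s-3$ (*late*) otherwise.
> 3. If $s$ is odd, set $(Z^s)^{(j)}=\arg\min_y\sum_{i:(i,j)\in\Omega_s}\big(\langle (Z^{t_{ij}})^{(i)},y\rangle-M_{ij}\big)^2$ for every $j$.
> 4. If $s$ is even, set $(Z^s)^{(i)}=\arg\min_x\sum_{j:(i,j)\in\Omega_s}\big(\langle x,(Z^{t_{ij}})^{(j)}\rangle-M_{ij}\big)^2$ for every $i$.
>
> Return $X=\widehat U^T(\widehat V^T)^\dagger$.

The scheduler knows $M$ and the past of the run, but chooses $q^s$ without seeing $\Omega_s$. Taking $q^s\equiv1$ gives the iteration of [1].

**Definition 2.1.** Suppose that $A=U^{*\dagger}\widehat U^0$ is invertible, and put $\delta_i=\sqrt m\,(\widehat U^0A^{-1}-U^*)^{(i)}$. Let $e_1,e_2,e_\infty$ be the mean, the root mean square and the maximum of the norms $\|\delta_i\|$. The start is *$c$-close* if $e_2\le c$ and $e_\infty\le4\mu k$. It is *$c$-diffuse* if $e_1>0$ and $e_2^2+\gamma^2e_\infty\le c\,e_1$.

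Diffuseness excludes an exact start, and an error confined to very few rows. It allows arbitrarily small errors: it holds whenever $0<e_\infty\le\frac c2\min(1,e_1/\gamma^2)$.

The *SVD start* of [1] takes the top $k$ left singular vectors of $\frac1pP_{\Omega_0}(M)$, zeroes the entries of magnitude above $2\mu\sqrt{k/m}$, and orthonormalizes. Here $P_{\Omega_0}$ zeroes the unobserved entries. This start has both properties.

**Lemma 2.2.** For every $c>0$ there is $C=C(c,k,\kappa,\mu)$ such that the following hold.

(a) If $p\ge C\log n/m$, the SVD start is $c$-close with probability at least $1-n^{-10}$.

(b) If $m=n$ and $C\log^2n/n\le p\le1/2$, then with probability at least $1-C/n$ it is also $c$-diffuse, with $e_1\ge1/(C\sqrt{pn})$.

### Recovery when Some Reads are On Time

**Theorem 2.3.** Let $q>1/9$. There are $c,C>0$, with $C$ and $1/c$ polynomial in $k,\kappa,\mu$ and $1/(q-1/9)$, such that the following holds. Suppose that $p\ge C\log n/m$, the start is $c$-close, and the scheduler always chooses $q^s_{ij}\ge q$. Then with probability at least $1-2Tn^{-10}$, for all $1\le t\le T$,
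$$\|\widehat U^t(\widehat V^t)^\dagger-M\|_{\max}\le C\,(e_2+\gamma^2e_\infty)\,2^{-t/C}\,\frac{\sigma_1^*}{\sqrt{mn}}.$$

For fixed $k,\kappa,\mu$, relative error $\epsilon$ thus costs $O(n\log n\log(1/\epsilon))$ samples, as in [1], even if 88% of the reads are late.

At rank one, the error stays bounded with no assumption on the scheduler.

**Proposition 2.4.** Let $M=uw^\dagger$ have no zero entry, and suppose that each batch meets every row and column. If $0<a\le\widehat U^0_i/u_i\le b$ for all $i$, then $a/b\le X_{ij}/M_{ij}\le b/a$ for all $i,j$. This holds for every pattern of delays, of any length.

### Steering the Output by Timing Alone

For higher rank, we consider matrices whose factor rows point in all directions and do not pile up near a hyperplane.

**Definition 2.5.** Put $u_i=\sqrt m\,U^{*(i)}$ and $v_j=\sqrt n\,V^{*(j)}$. For $\beta,\theta_0\in(0,1]$, the matrix $M$ is *$(\beta,\theta_0)$-spread* if the following hold for every unit $a\in\mathbb R^k$ and every $\theta\in[\theta_0,1]$:

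1. $\|u_i\|\ge\beta$ for all $i$;
2. at least $\beta\theta^km$ indices satisfy $\big\|u_i/\|u_i\|-a\big\|\le\theta$;
3. at most $\theta m/\beta$ indices satisfy $|\langle u_i,a\rangle|\le\theta$.

The same conditions are required of the $v_j$, with $n$ in place of $m$.

For example, take $U^*=G(G^\dagger G)^{-1/2}$, where $G$ has independent rows uniform on a sphere, and construct $V^*$ likewise. Apply the uniform law of large numbers for caps and slabs. It shows that, for some $\beta=\beta(k)$ and every fixed $\theta_0$, the matrix $M$ is $2$-incoherent and $(\beta,\theta_0)$-spread with probability tending to one as $m\to\infty$.

The following is our main result.

**Theorem 2.6.** For all $k\ge2$ and all $\kappa,\mu,\beta$, there are $c,\theta_0>0$ such that, for every $\epsilon>0$, the following holds with some $C=C(\epsilon,k,\kappa,\mu,\beta)$.

Suppose that $M$ is $(\beta,\theta_0)$-spread, $p\ge C\log n/m$, and the start is $c$-close and $c$-diffuse. Let $X^\circ$ be any $\mu$-incoherent $m\times n$ matrix of rank $k$ with
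$$\|X^\circ\|_2\le\frac{\beta^2}{4\kappa\mu^4k^2}\,\sigma_1^*.$$
Then for every $T\ge C\log(1/e_1)$ there is a scheduler for which, with probability at least $1-2Tn^{-10}$,
$$\|X-X^\circ\|_{\max}\le\epsilon\,\frac{\sigma_1^*}{\sqrt{mn}}.$$

The target needs no relation to $M$ beyond its scale. Its row and column spaces may be orthogonal to those of $M$. The theorem includes $p=1$, so the effect is not caused by missing data. From the SVD start in Lemma 2.2(b), the scheduler needs only $O(\log(pn))$ rounds.

The proof also shows that a small positive floor on the probabilities does not protect the algorithm.

**Corollary 2.7.** Let $M$, $p$ and the start be as in Theorem 2.6. There are $q_1,c'>0$, depending only on $k,\kappa,\mu,\beta$, and a scheduler with all $q^s_{ij}\ge q_1$, such that $\|\widehat U^t(\widehat V^t)^\dagger-M\|_F\ge c'\sigma_1^*$ at some round $t=O(\log(1/e_1))$. The failure probability is $O(n^{-10}\log(1/e_1))$.

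Since the initial error can be arbitrarily small, the constant $1/9$ in Theorem 2.3 cannot be replaced by $0$.

## 3 Related Work

**Alternating Minimization:** Recovery guarantees were proved in [1, 2] and improved in [3, 4]. Sun and Luo [5] treat a regularized variant without fresh samples, and Gu et al. [6] allow approximate least-squares solves. All of these analyses are synchronous. At rank one, Gamarnik and Misra [7] observed that the updates average the ratios between estimated and true factors; see also [8]. Proposition 2.4 is their observation applied to late reads, and we include it for contrast.

**Asynchronous Iterations:** The closest earlier observation is experimental. Low et al. [9, Figure 1(d)] found that dynamic alternating least squares on the Netflix data is unstable when updates are allowed to race. Their execution model differs from ours, which is closer to stale synchronous execution [10].

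Chazan and Miranker [11] showed that delays can destabilize a convergent linear iteration. General convergence results for asynchronous optimization use max-norm contraction or steps restricted according to the delay [12, 13], as do applications to low-rank problems [14, 15]. Exact alternating minimization has no step to shorten, and its continuum of fixed points rules out a strict contraction. We know of no earlier recovery guarantee for it under late reads.

**Scheduling Attacks:** Alistarh, De Sa and Konstantinov [16] study how much an adversarial scheduler can slow stochastic gradient descent. Sanchez Vicarte et al. [17] demonstrate that thread scheduling can bias a trained model, and Shumailov et al. [18] obtain related effects by reordering data. The idea of attacking through the schedule comes from this line of work. Theorem 2.6 proves that, for alternating minimization, a delay of one round gives control of the whole output.

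Two of our proof ideas also have earlier sources. The energy estimate behind Theorem 2.3 follows the circle criterion of control theory [19]. Turning a vector at little cost through many small contractions is the mechanism of quantum Zeno dragging [20].

## 4 Recovery under Late Reads

In this section we prove Proposition 2.4 and Theorem 2.3. We track the basis of each iterate along with its span.

Rescale $M$ so that $\sigma_1^*=\sqrt{mn}$. Put $S=\Sigma^*/\sigma_1^*$, $w_j=Sv_j$ and $R=\mu\sqrt k$. Then
$$M_{ij}=\langle u_i,w_j\rangle,\qquad \operatorname{avg}_iu_iu_i^\dagger=\operatorname{avg}_jv_jv_j^\dagger=I,\qquad\|u_i\|,\|v_j\|\le R.$$
We write $x_i$ for the rows of a $U$-iterate and $y_j$ for the rows of a $V$-iterate.

Constants in the proofs may depend on $k,\kappa,\mu$. They may also depend on $q$ in the recovery proofs, and on $\beta$ in the steering proofs. We take $\gamma$ below a sufficiently small constant. Each half-step uses one concentration event (Lemma A.1), of conditional probability at least $1-n^{-10}$, and we work on these events throughout.

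**Definition 4.1.** Let $A\in\mathbb R^{k\times k}$ be invertible. A $U$-iterate is *$(A,\eta)$-exact* if $\|A^{-\dagger}x_i-u_i\|\le\eta$ for all $i$. A $V$-iterate is *$(A,\eta)$-exact* if $\|Ay_j-w_j\|\le\eta$ for all $j$. We call $A$ the *gauge* and $\eta$ the *error*.

**Note:** *(a)* Replacing all $x_i$ by $A^{-\dagger}x_i$ and all $y_j$ by $Ay_j$ maps runs to runs and preserves $X$. It turns a gauge $A'$ into $A'A^{-1}$, so we may normalize any one gauge to $I$. *(b)* For small $\eta,\eta'$, an $(A,\eta)$-exact iterate is $(A',O(\eta+\eta'))$-exact whenever $\|A'A^{-1}-I\|_2\le\eta'$.

The next lemma describes one half-step near the solution. It is proved in Appendix A.

**Lemma 4.2.** Suppose that the late and on-time versions of row $i$ are $u_i+\delta_i$ and $u_i+\delta_i'$. Suppose that the norms in each error family have root mean square at most $\rho_2\le c$ and maximum at most $\rho_\infty\le4\mu k$. Put
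$$\bar\delta_{ij}=(1-q^s_{ij})\delta_i+q^s_{ij}\delta'_i,\qquad\zeta=\rho_2^2+\gamma\rho_2+\gamma^2\rho_\infty.$$
Then the $V$-update satisfies
$$y_j-w_j=-\operatorname{avg}_i\,u_i\langle\bar\delta_{ij},w_j\rangle+O(\zeta).\tag{1}$$
Under the corresponding assumptions on versions $w_j+\delta_j$ and $w_j+\delta'_j$, the $U$-update satisfies
$$x_i-u_i=-S^{-2}\operatorname{avg}_j\,w_j\langle\bar\delta_{ij},u_i\rangle+O(\zeta).\tag{2}$$

Dropping the remainders in (1) and (2) defines the *linear run*. It is determined by three consecutive iterates and the subsequent matrices $q^s$. For each $G\in\mathbb R^{k\times k}$, the errors $\delta_i=G^\dagger u_i$ and $\delta_j=-Gw_j$ form a linear run under every schedule. We call this the *constant run $G$*. For small $G$, its iterates are $(I+G,O(\|G\|_2^2))$-exact.

### 4.1 Rank-1 Case

*Proof of Proposition 2.4.* Let $z_i$ be the version of row $i$ read by column $j$. With sums over the observed entries of that column,
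$$\frac{y_j}{w_j}=\frac{\sum_iz_i^2\,(u_i/z_i)}{\sum_iz_i^2}.$$
If every $z_i/u_i$ lies in $[a,b]$, then $y_j/w_j$ lies in $[1/b,1/a]$. The same calculation for a $U$-update gives $x_i/u_i\in[a,b]$. The claim follows by induction. ∎

### 4.2 Rank-$k$ Case

For $k\ge2$ we use an energy estimate in place of the invariant interval. It yields the following lemma, proved in Appendix B.1.

**Lemma 4.3.** Consider a linear run with all $q^s_{ij}\ge q>1/9$, whose three initial iterates have error at most $\eta$ in every row.

(a) After $t\ge1$ half-steps, every row has error $O(\sqrt t\,\eta)$.

(b) For every $N\ge3$, there is a stopping time of at most $N+3$ half-steps at which the three latest iterates are within $O(\eta/\sqrt N)$, in every row, of one constant run $G$. Moreover, $G=O(\sqrt N\eta)$.

*Proof of Theorem 2.3.* Normalize the start to have rows $u_i+\delta_i$, with $\delta_i$ as in Definition 2.1. By Lemma 4.2, the iterates $Z^1,Z^2,Z^3$ are $(I,O(e_2+\gamma^2e_\infty))$-exact.

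Now suppose that three consecutive iterates are $(I,\eta)$-exact. For up to $N+3$ half-steps, compare the actual run with the linear run that has the same initial iterates and the same $q^s$.

While the two runs differ by at most $\eta$ in every row, the actual errors are $O(\sqrt N\eta)$. Each remainder in Lemma 4.2 is then $O(N\eta^2+\gamma\sqrt N\eta)$. A remainder propagates as a linear run, so Lemma 4.3(a) bounds the total difference by
$$O\big(N^{3/2}(N\eta^2+\gamma\sqrt N\eta)\big).$$

Choose $N$ large, and then require $\eta$ and $\gamma$ to be small. The difference stays below $\eta/\sqrt N$. At the stopping time of Lemma 4.3(b), the three latest iterates are therefore $(I+G,\eta/2)$-exact. We normalize this gauge to $I$ and repeat.

Any two consecutive iterates lie in a common phase. In that phase both are $(I,O(\sqrt N\eta))$-exact, so $|\langle x_i,y_j\rangle-M_{ij}|=O(\sqrt N\eta)$. Since $\eta$ halves at least once in every $N+3$ half-steps, the bound follows. All constants used are polynomial in the stated parameters. ∎

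## 5 Steering the Output

In this section we prove Theorem 2.6. If every read is late, then $Z^s$ depends only on $Z^{s-3}$. The algorithm splits into three synchronous runs, which we call *threads* and index by $s\bmod3$. Each thread converges to a factorization of $M$ in its own gauge. An on-time read lets thread $r$ use a row of thread $r-1$.

We say that the *state* is $(A_0,A_1,A_2;\eta)$ if the latest iterate of each thread $r$ is $(A_r,\eta)$-exact. Lemma A.2 provides two basic operations. *Waiting* ($q^s\equiv0$) reduces the error and nearly preserves the gauges. *Copying* ($q^s\equiv1$) gives a thread the gauge of its predecessor.

The scheduler proceeds in three steps:

- *Amplification:* Grow the disagreement between the gauges to a constant.
- *Separation:* Move one gauge to the negative of another.
- *Writing:* Each read now selects a sign. Use these signs to produce $X^\circ$.

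The first two steps rest on the operator
$$W_Q(B)=\operatorname{avg}_{i,j}\,Q_{ij}\,(u_i^\dagger Bv_j)\,u_iv_j^\dagger,\qquad Q\in[0,1]^{m\times n},\quad B\in\mathbb R^{k\times k}.$$
To first order, choosing $q^s=Q$ changes the difference $B$ between two threads to $B-W_Q(B)$. This never lengthens $B$, but the change can be almost perpendicular to $B$.

**Lemma 5.1.** For every $\alpha\in(0,1)$ there are $\theta_\alpha,c_\alpha>0$, depending only on $\alpha,k,\beta$, such that the following holds when $\theta_0\le\theta_\alpha$. If $B\ne0$, $h\in(0,1]$ and
$$\langle Y,B\rangle\ge\alpha\|Y\|_F\|B\|_F,\qquad\|Y\|_F\le c_\alpha h\|B\|_F,$$
then $Y=W_Q(B)$ for some $Q\in[0,h]^{m\times n}$.

One thread can therefore be swung around its predecessor and away from the third thread. Repeating this makes the triangle of gauges grow geometrically. Here we need $k\ge2$, since a $1\times1$ gauge has no room to turn.

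Let $J$ be block diagonal with blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, followed by a single entry $1$ if $k$ is odd. The next three lemmas assume the hypotheses of Theorem 2.6 and are proved in Appendix C. Their implied constants do not depend on $h$.

**Lemma 5.2 (Amplification).** There is a constant $\varphi_1>0$ with the following property. For every $h\in(0,1/2]$, within $O(\log(1/e_1)+\log(1/h))$ half-steps the scheduler can reach a state $(A_0,A_1,A_2;h^2)$ in which
$$\|A_rA_{r-1}^{-1}-I-\varphi J\|_2\le\varphi/2$$
for some $r$ and some $\varphi\in[\varphi_1,1/2]$.

**Lemma 5.3 (Separation).** Let $h$ be sufficiently small and $\gamma\le h^2$. From such a state, within $O(1/h)$ half-steps the scheduler can reach a state with $A_r=-A_{r-1}$ and error $O(h^2)$.

**Lemma 5.4 (Writing).** Put $c_0=\beta^2/(4\kappa R^3)$. Suppose that $\operatorname{avg}_if_if_i^\dagger=I$ and $\|f_i\|\le R$ for all $i$. For each $j$, every vector of norm at most $c_0$ equals $\operatorname{avg}_i\tau_if_iM_{ij}$ for some $\tau\in[-1,1]^m$. The same holds with rows and columns exchanged.

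*Proof of Theorem 2.6.* Fix a small $h$, and take $C$ large enough that $\gamma\le h^2$. Apply Lemmas 5.2 and 5.3, and copy thread $r$ into thread $r+1$. One thread now has a gauge opposite to that of the other two.

Copying this exceptional thread into its successor makes its predecessor the exceptional one. After at most two more copies and a normalization, thread $(2T-4)\bmod3$ has gauge $I$ and the other two have gauge $-I$. For large $C$, all of this ends before half-step $2T-6$. Wait through half-step $2T-4$. By Lemma A.2, the error in these gauges remains $O(h^2)$.

Write the SVD of the target as $U^\circ\Sigma^\circ V^{\circ\dagger}$, and put
$$y_j^\circ=\sqrt n\,V^{\circ(j)},\qquad x_i^\circ=\Sigma^\circ U^{\circ(i)}/\sqrt n,\qquad\lambda=c_0/R.$$
Then $X^\circ_{ij}=\langle x_i^\circ,y_j^\circ\rangle$ and $\|\lambda y_j^\circ\|\le c_0$. The bound on $\|X^\circ\|_2$ gives $\|x_i^\circ\|\le c_0$. Write $\tau_{ij}=2q^s_{ij}-1$. The last four half-steps are as follows.

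1. In half-step $2T-3$, the on-time and late versions are $u_i+O(h^2)$ and $-u_i+O(h^2)$. Lemma A.1 with reference vector $0$ gives $y_j=\operatorname{avg}_i\tau_{ij}u_iM_{ij}+O(h^2)$. By Lemma 5.4, we can arrange $y_j=-\lambda y_j^\circ+O(h^2)$.
2. In half-step $2T-2$, wait. The new rows are $-u_i+O(h^2)$.
3. In half-step $2T-1$, the two versions again have opposite signs. As in the first step, arrange $y_j=\lambda y_j^\circ+O(h^2)$.
4. In half-step $2T$, the versions are $\pm\lambda y_j^\circ+O(h^2)$. Hence $x_i=\lambda^{-1}\operatorname{avg}_j\tau_{ij}y_j^\circ M_{ij}+O(h^2)$. Lemma 5.4, applied to the vectors $y_j^\circ$, lets us arrange $x_i=\lambda^{-1}x_i^\circ+O(h^2)$.

Thus $X_{ij}=X_{ij}^\circ+O(h^2)$. Choose $h$ small in terms of $\epsilon$, and take a union bound over the $2T$ concentration events. ∎

## 6 Summary and Discussion

We studied alternating minimization when a read may be one round old. We close with three remarks.

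- **Bases:** In a synchronous run, the choice of basis has no effect. Under late reads, the relative bases of successive iterates become part of the state, and for $k\ge2$ a scheduler can control them.
- **The floor:** Recovery holds for every floor above $1/9$ and fails for some positive floor. We do not claim that $1/9$ is optimal. Our steering scheduler makes most reads late, as happens in a fully pipelined implementation.
- **Scope:** Like [1], we use fresh samples in each half-step. Reusing one sparse sample is not covered. The steering scheduler knows $M$, and some constants in Theorem 2.6 come from compactness arguments.

## Appendix A: Preliminaries

We use Bernstein's inequality in the following form [21, Theorem 1.6]. Let $X_l$ be independent, centered $d_1\times d_2$ random matrices with $\|X_l\|_2\le L$. Suppose that $\|\sum\mathbb EX_lX_l^\dagger\|_2$ and $\|\sum\mathbb EX_l^\dagger X_l\|_2$ are at most $\nu$. Then
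$$\mathbb P\Big[\big\|\textstyle\sum_lX_l\big\|_2\ge t\Big]\le(d_1+d_2)\exp\Big(-\dfrac{t^2/2}{\nu+Lt/3}\Big).$$

**Lemma A.1.** Consider a $V$-update, conditioned on the past, and fix reference vectors $y_j^0$. Let $z_{ij}$ be the on-time version of row $i$ with probability $q^s_{ij}$, and the late version otherwise. Put
$$N_j=\operatorname{avg}_i\mathbb E\,z_{ij}z_{ij}^\dagger,\qquad b_j=\operatorname{avg}_i\mathbb E\,z_{ij}\big(M_{ij}-\langle z_{ij},y_j^0\rangle\big).$$
Suppose that $\|z_{ij}\|\le L$ and $N_j\succeq I/L$. Suppose that, for each version and each $j$, the residuals $M_{ij}-\langle z_{ij},y_j^0\rangle$ have root mean square at most $\rho_2$ and magnitude at most $\rho_\infty$.

If $\gamma$ is small in terms of $k$ and $L$, then with probability at least $1-n^{-10}$ all the least-squares solutions are unique, and
$$y_j=y_j^0+N_j^{-1}b_j+O(\gamma\rho_2+\gamma^2\rho_\infty).$$
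The constants are polynomial in $k$ and $L$. The analogous statement holds for a $U$-update.

*Proof.* The normal equations read $\widehat N_j(y_j-y_j^0)=\widehat b_j$, where $\widehat N_j$ and $\widehat b_j$ are the corresponding sums over the batch, divided by $pm$. Their means are $N_j$ and $b_j$.

Each coordinate of $\widehat b_j$ is a sum of independent terms bounded by $L\rho_\infty/(pm)$, with total variance at most $L^2\rho_2^2/(pm)$. Bernstein's inequality and a union bound give $\widehat b_j-b_j=O(\gamma\rho_2+\gamma^2\rho_\infty)$ for all $j$. In the same way, $\widehat N_j-N_j=O(\gamma)$. Since $\|b_j\|\le L\rho_2$, the claim follows. For a $U$-update, $pm$ is replaced by $pn\ge pm$. ∎

*Proof of Lemma 4.2.* Apply Lemma A.1 with reference $w_j$. The residuals are $-\langle\delta_i,w_j\rangle$ and $-\langle\delta'_i,w_j\rangle$. Moreover,
$$N_j=I+O(\rho_2),\qquad b_j=-\operatorname{avg}_iu_i\langle\bar\delta_{ij},w_j\rangle+O(\rho_2^2).$$
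This gives (1). For (2), use reference $u_i$ and $N_i=S^2+O(\rho_2)$. ∎

**Lemma A.2.** (a) If $\bar\delta_{ij}=\bar\delta_i$ in (1), the new iterate is $(I+\operatorname{avg}_iu_i\bar\delta_i^\dagger,\,O(\zeta))$-exact. If $\bar\delta_{ij}=\bar\delta_j$ in (2), it is $(I-\operatorname{avg}_j\bar\delta_jv_j^\dagger S^{-1},\,O(\zeta))$-exact.

(b) Let the state be $(A_0,A_1,A_2;\eta)$, with $\eta\le c$. After waiting $3t$ half-steps, it is $(A_0',A_1',A_2';2^{-t}\eta)$, where $A'_rA_r^{-1}=I+O(\eta)$ uniformly in $t$. In particular, it is $(A_0,A_1,A_2;O(\eta))$ throughout the wait.

(c) From the same state, copying into thread $r$ makes that thread $(A_{r-1},O(\eta))$-exact.

*Proof.* With $G=\operatorname{avg}_iu_i\bar\delta_i^\dagger=O(\rho_2)$, equation (1) says $y_j=(I-G)w_j+O(\zeta)$. Hence $(I+G)y_j=w_j+O(\zeta)$. The second claim of (a) follows directly from (2), using $w_j=Sv_j$.

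By (a), a half-step that reads only from an $(A,\eta)$-exact iterate produces gauge $(I+O(\eta))A$ and error $O(\eta^2+\gamma\eta)\le\eta/2$. This gives (c). Summing the geometric series of gauge changes gives (b). ∎

## Appendix B: Recovery: Proofs

### B.1 The Linear Run

Encode the error of iterate $s$ as an $m\times n$ matrix $E_s$. Its entries are $\langle\delta_i,w_j\rangle$ for a $U$-iterate and $-\langle u_i,\delta_j\rangle$ for a $V$-iterate. In this subsection, such matrices carry the inner product $\operatorname{avg}_{i,j}E_{ij}E'_{ij}$ and the associated norm. This norm is within a factor $\kappa$ of the root mean square of the row errors.

Let $P_sE=U^*U^{*\dagger}E$ for odd $s$, and $P_sE=EV^*V^{*\dagger}$ for even $s$. Then $E_s=P_sE_s$, and the linear run is
$$E_s=P_s\big(q^s\circ E_{s-1}+(1-q^s)\circ E_{s-3}\big).\tag{3}$$
The two orthogonal projections commute. Their product $\Pi$ is given by
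$$(\Pi E)_{ij}=u_i^\dagger g\,v_j,\qquad g=\operatorname{avg}_{i,j}E_{ij}u_iv_j^\dagger.\tag{4}$$
The constant run $G$ is the element of the range of $\Pi$ with $g=GS$.

*Proof of Lemma 4.3.* Put
$$F_s=\Pi E_s,\qquad o_s=E_s-F_s,\qquad d_s=F_s-F_{s-1}.$$
Let $\ell=1-q<8/9$ and $\Lambda=1-q^s$, so the entries of $\Lambda$ lie in $[0,\ell]$. The matrix $B=E_{s-1}-E_{s-3}$ has the orthogonal decomposition
$$B=(d_{s-1}+d_{s-2})+(o_{s-1}-o_{s-3}),$$
and $P_sB=\Pi B=d_{s-1}+d_{s-2}$. Since $P_sE_{s-1}=F_{s-1}$, equation (3) gives
$$d_s+o_s+\tfrac\ell2(d_{s-1}+d_{s-2})=-P_s\big((\Lambda-\tfrac\ell2)\circ B\big).$$
The right side has norm at most $\frac\ell2\|B\|$. Squaring and cancelling, we obtain
$$\|d_s\|^2+\|o_s\|^2+\ell\langle d_s,d_{s-1}+d_{s-2}\rangle\le\tfrac{\ell^2}4\|o_{s-1}-o_{s-3}\|^2\le\tfrac{\ell^2}2\big(\|o_{s-1}\|^2+\|o_{s-3}\|^2\big).\tag{5}$$

Define $\Phi(a,b)=\frac58\|a\|^2+\frac12\langle a,b\rangle+\frac12\|b\|^2\ge0$. Expanding both sides verifies the identity
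$$\tfrac98\|a\|^2+\langle a,b+c\rangle=\Phi(a,b)-\Phi(b,c)+\tfrac12\big\|a+\tfrac12b+c\big\|^2.$$
Apply it to $(d_s,d_{s-1},d_{s-2})$ and sum (5) over $s$. The terms $\Phi$ telescope, leaving
$$\Big(1-\frac{9\ell}8\Big)\sum_s\|d_s\|^2+(1-\ell^2)\sum_s\|o_s\|^2=O(\eta^2).\tag{6}$$
Both coefficients are positive.

By Cauchy–Schwarz, $\|E_s\|=O(\sqrt t\,\eta)$ during the first $t$ half-steps. By (1) and (2), each new row error is bounded by a constant times the root mean square errors of the iterates it reads. This proves (a).

By (6), among the first $N$ half-steps there are three consecutive ones on which $\|d_s\|^2+\|o_s\|^2=O(\eta^2/N)$. Take the first such triple. Its iterates are within $O(\eta/\sqrt N)$, in norm, of one element of the range of $\Pi$. This element is a constant run $G=O(\sqrt N\eta)$. Subtract it from the linear run. The row bound just used shows that the next three iterates are within $O(\eta/\sqrt N)$ of it in every row. This proves (b). ∎

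### B.2 Initialization

*Proof of Lemma 2.2.* Write $Y=\frac1pP_{\Omega_0}(M)=M+E$, and put $f_i=S^{-1}\operatorname{avg}_jE_{ij}v_j$. The entries of $M$ are bounded by $R^2$. Bernstein's inequality therefore gives, with probability at least $1-n^{-10}$,
$$\|E\|_2=O(\gamma\sigma_1^*),\qquad\max_i\|f_i\|=O(\gamma),\qquad\operatorname{avg}_iu_if_i^\dagger=O(\gamma/\sqrt n)=O(\gamma^2).$$

Let $\widetilde U,\widetilde V$ be the top $k$ singular vectors of $Y$, and put $P=I-\widetilde V\widetilde V^\dagger$. Then $\|YP\|_2\le\|E\|_2$. Hence $\|MP\|_2\le2\|E\|_2$ and $\|PV^*\|_2=O(\gamma)$. It follows that
$$(I-\widetilde U\widetilde U^\dagger)YV^*=(YP)(PV^*)=O(\gamma^2\sigma_1^*).$$
With $G=\widetilde U^\dagger YV^*\Sigma^{*-1}$, this gives
$$\sqrt m\,(\widetilde UG)^{(i)}=u_i+f_i+r_i,\qquad\operatorname{avg}_i\|r_i\|^2=O(\gamma^4).\tag{7}$$
In particular, the singular values of $G$ are $1+O(\gamma)$.

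Clipping changes row $i$ only if $\sqrt m\|\widetilde U^{(i)}\|>2R$. By (7), this forces $\|r_i\|\ge R/2$, and the change to the left side of (7) is then $O(\|r_i\|)$. So the clipped matrix also satisfies (7), with new remainders $r_i$. Its rows have norm at most $2\mu k/\sqrt m$.

The normalization in Definition 2.1 multiplies the rows in (7) by $I+O(\gamma^2)$. Therefore $e_\infty\le4\mu k$ and $\operatorname{avg}_i\|\delta_i-f_i\|^2=O(\gamma^4)$. In particular $e_2=O(\gamma)$, which proves (a).

For (b), the vectors $f_i$ are independent, and direct expansion gives
$$\mathbb E\|f_i\|^2=\frac{1-p}{pn}\operatorname{avg}_jM_{ij}^2\|S^{-1}v_j\|^2,\qquad\mathbb E\|f_i\|^4=O\big((pn)^{-2}\big).$$
Every unit $a$ satisfies $\operatorname{avg}_j\langle a,v_j\rangle^2\|v_j\|^2\ge\operatorname{avg}_j\langle a,v_j\rangle^4\ge1$. Hence $\mathbb E\|f_i\|^2\ge\|u_i\|^2/(2\kappa^2pn)$. Hölder's inequality now gives
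$$\mathbb E\|f_i\|\ge\frac{(\mathbb E\|f_i\|^2)^{3/2}}{(\mathbb E\|f_i\|^4)^{1/2}}=\Omega\Big(\frac{\|u_i\|^3}{\sqrt{pn}}\Big).$$
Since $\operatorname{avg}_i\|u_i\|^3\ge1$, Chebyshev's inequality gives $\operatorname{avg}_i\|f_i\|=\Omega(1/\sqrt{pn})$ with probability $1-O(1/n)$.

Finally, both $e_2^2+\gamma^2e_\infty$ and $|e_1-\operatorname{avg}_i\|f_i\||$ are $O(\log n/(pn))$. When $pn\ge C\log^2n$ with $C$ large, this is an arbitrarily small multiple of $1/\sqrt{pn}$. ∎

## Appendix C: Steering: Proofs

### C.1 Available Directions

*Proof of Lemma 5.1.* By scaling, assume that $h=1$ and $\|B\|_F=1$.

We first claim that if $\|N\|_F=1$ and $(a^\dagger Bb)(a^\dagger Nb)\le0$ for all $a,b$, then $N=-B$. Choose a product of two small balls on which neither bilinear form vanishes. Two linear forms whose product is never positive are linearly dependent. So on this product, the ratio $a^\dagger Nb/a^\dagger Bb$ depends on neither $a$ nor $b$. It is a negative constant, and the claim follows.

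By compactness, there is $c_*=c_*(k,\alpha)\in(0,1]$ with the following property. Whenever $B,N$ have unit norm and $\|B+N\|_F\ge\alpha$, there are unit vectors $a,b$ with $(a^\dagger Bb)(a^\dagger Nb)\ge c_*$. Put $\theta_\alpha=c_*/8$. The product remains at least $c_*/2$ when $a$ and $b$ are replaced by unit vectors within $\theta_\alpha$ of them.

The set $\{W_Q(B):Q\in[0,1]^{m\times n}\}$ is compact and convex, with support function
$$\psi(N)=\operatorname{avg}_{i,j}\big[(u_i^\dagger Bv_j)(u_i^\dagger Nv_j)\big]_+.$$
It suffices to show $\langle Y,N\rangle\le\psi(N)$ for every unit $N$. This is immediate if $\langle Y,N\rangle\le0$. Otherwise, $\langle Y,B+N\rangle\ge\alpha\|Y\|_F$, so $\|B+N\|_F\ge\alpha$. Conditions 1 and 2 of Definition 2.5 then give
$$\psi(N)\ge(\beta\theta_\alpha^k)^2\beta^4c_*/2.$$
Take $c_\alpha$ to be the right side. ∎

### C.2 Amplification

*Proof of Lemma 5.2.* Define the *disagreement* of a state as
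$$D=\max_r\|(A_rA_{r-1}^{-1}-I)S\|_F.$$
Call a state *ready* if $0<D\le D_0$ and its error is at most $c_1D$. We choose the constant $c_1$ small, then $D_0\le1/2$ small in terms of $c_1$. Finally, we choose $\gamma$ and the constant $c$ of Theorem 2.6 small in terms of both.

**A first ready state.** Normalize the start to have rows $u_i+\delta_i$, so that $\operatorname{avg}_iu_i\delta_i^\dagger=0$. Since $e_2^2\le e_1e_\infty$, diffuseness gives
$$\zeta=e_2^2+\gamma e_2+\gamma^2e_\infty\le(c+\sqrt c)\,e_1.$$
By Lemma A.2(a), $Z^1$ and $Z^2$ are $(I,O(\zeta))$-exact.

We have $\operatorname{avg}_i\|u_i\|\|\delta_i\|\ge\beta e_1$. So for some coordinates $a,b$, the numbers $u_{ia}\delta_{ib}$ have mean zero and mean magnitude at least $\beta e_1/k^2$. Let $\mathcal I$ be the set of indices where they are positive.

Set $q^3_{ij}=1/2$ for $i\in\mathcal I$, and $q^3_{ij}=1$ otherwise. By Lemma A.2(a), $Z^3$ is $(I+G,O(\zeta))$-exact, where
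$$G=\tfrac12\operatorname{avg}_i\mathbf 1_{i\in\mathcal I}\,u_i\delta_i^\dagger,\qquad\frac{\beta e_1}{4k^2}\le\|G\|_F\le Re_1.$$
For small $c$, the state is ready, with $D=\Theta(e_1)$.

**Moves in the linear run.** Given a ready state, normalize $A_0=I$. All three threads are then $(I,O(D))$-exact. Consider the linear run from this state.

Wait three half-steps. By (3) and (4), each thread now lies exactly in the range of $\Pi$, with coordinate
$$g_r=(A_r-I)S+O(c_1D+D^2).$$
Hence $d=\max_r\|g_r-g_{r-1}\|_F$ lies in $[0.99D,1.01D]$. Further waiting preserves the $g_r$.

Now use $q^s=Q$ in one update of thread $r$, and wait through its next update. By (3) and (4), this performs the move
$$g_r\leftarrow g_r-W_Q(g_r-g_{r-1}),\tag{8}$$
and leaves the other two threads unchanged.

**Swings.** We claim that a bounded number of moves can replace $B=g_r-g_{r-1}\ne0$ by any $B'$ with $\|B'\|_F=0.9\|B\|_F$. We call this a *swing*.

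Since $k\ge2$, there is a two-dimensional subspace containing $B$ and $B'$. Identify it with $\mathbb C$ so that $B'=0.9e^{\mathrm i\vartheta}B$, with $\vartheta\in[0,\pi]$. Put $\omega=0.9^{1/N}e^{\mathrm i\vartheta/N}$. Then
$$\operatorname{Re}(1-\omega)\ge0.1/N,\qquad|1-\omega|\le3.2/N.$$
For $N\ge3.2/c_{1/32}$, Lemma 5.1 with $\alpha=1/32$ shows that one move (8) can multiply the current difference by $\omega$. So $N$ moves give $B'$.

**Growth.** Choose $r$ with $\|g_r-g_{r-1}\|_F=d$. Swing $g_r$ about $g_{r-1}$ to the side opposite $g_{r+1}$; if $g_{r+1}=g_{r-1}$, any direction will do. Now
$$\|g_r-g_{r-1}\|_F=0.9d,\qquad\|g_{r+1}-g_r\|_F\in[0.9d,1.9d].$$
Next, swing $g_{r+1}$ about $g_r$ to the side opposite $g_{r-1}$. The diameter of the three points now lies in $[1.71d,2.61d]$.

Apply this same schedule to the actual run. It has bounded length, so by Lemma 4.2 the two runs differ by $O(D^2+\gamma D)$ in every row. With gauges $I+g_rS^{-1}$, the new state has disagreement in $[1.5D,3D]$ and error $O(D^2+\gamma D)\le c_1D$. If $D\le D_0/3$, it is again ready. After $O(\log(1/e_1))$ repetitions, we have a ready state with $D\in[D_0/3,D_0]$.

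**Final direction.** From this state, wait three half-steps as above and perform a single swing of the longest difference, to
$$g_r-g_{r-1}=\varphi JS,\qquad\varphi=0.9d/\|S\|_F\in\big[D_0/(4\sqrt k),\,D_0\big].$$
This is a valid swing because $J$ is orthogonal. The actual state then has $A_rA_{r-1}^{-1}=I+\varphi J+O(D^2)$ and error $O(D^2+\gamma D)$.

Waiting $O(\log(1/h))$ half-steps reduces the error to $h^2$, and changes $A_rA_{r-1}^{-1}$ by $O(D^2+\gamma D)$. For small $D_0$ and $\gamma$, the total deviation is at most $\varphi/2$. ∎

*Proof of Corollary 2.7.* Use the schedule above until $D\ge D_0/3$, replacing each probability by its maximum with $q_1\le1/2$. The first ready state is unaffected. Each growth step has bounded length, so the replacement changes its linear run by $O(q_1D)$. For small $q_1$, the error remains below $c_1D$, and the growth argument is unchanged.

Let $r$ attain the final disagreement $D$. Run six more half-steps with $q^s\equiv q_1$. In the same gauges, the error is $O((c_1+D+\gamma+q_1)D)$. One of these half-steps has an even index $2t\equiv r\pmod3$. At that round,
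$$\langle x_i,y_j\rangle-M_{ij}=u_i^\dagger(A_rA_{r-1}^{-1}-I)Sv_j+O\big((c_1+D+\gamma+q_1)D\big).$$
The first term has root mean square exactly $D$. The Frobenius error is therefore at least $D\sqrt{mn}/2\ge D_0\sigma_1^*/6$. ∎

### C.3 Separation

When two gauges are a constant distance apart, $U$-updates and $V$-updates move them in different ways. We first compute these moves.

**Lemma C.1.** Let the state be $(A_0,A_1,A_2;\eta)$, and suppose that $K=A_rA_{r-1}^{-1}$ satisfies $\|K\|_2,\|K^{-1}\|_2\le20$. Let $Q\in[0,h]^{m\times n}$, with $h$ and $\eta$ small. Within nine half-steps, the scheduler can replace $A_r$ by $(I+\xi)A_r$, for either of the choices
$$\xi S=K^{-\dagger}\,W_Q\big((K^{-1}-I)S\big),\tag{9}$$
$$\xi S=W_Q\big((I-K)S\big)\,(S^{-1}KS)^\dagger.\tag{10}$$
The other gauges are unchanged, and the new error is $O(\eta+h^2+\gamma)$.

*Proof.* Normalize $A_r=I$, so that $A_{r-1}=K^{-1}$. Among any six consecutive half-steps, thread $r$ makes one update of each type. We use $Q$ in one of these updates, and wait in all other half-steps.

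For a $V$-update, the late and on-time versions are $u_i+O(\eta)$ and $K^{-\dagger}u_i+O(\eta)$. Apply Lemma A.1 with reference $w_j$. Since $N_j=I+O(\eta+h)$, we get $y_j=w_j+\delta_j+O(\eta+h^2+\gamma)$, where
$$\delta_j=\operatorname{avg}_iQ_{ij}\,K^{-\dagger}u_i\,u_i^\dagger(I-K^{-1})w_j=O(h).$$
By Lemma A.2(a), the next update of this thread has gauge $I-\operatorname{avg}_j\delta_jv_j^\dagger S^{-1}$, with the stated error. This is (9).

For a $U$-update, the versions are $w_j+O(\eta)$ and $Kw_j+O(\eta)$. With reference $u_i$, we get $x_i=u_i+\delta_i+O(\eta+h^2+\gamma)$, where
$$\delta_i=S^{-2}\operatorname{avg}_jQ_{ij}\,Kw_j\,u_i^\dagger(I-K)w_j=O(h).$$
The next update has gauge $I+\operatorname{avg}_iu_i\delta_i^\dagger$. This is (10). ∎

*Proof of Lemma 5.3.* Let $\mathcal F$ be the open set of matrices that have neither $0$ nor $1$ as an eigenvalue and are not positive multiples of $I$. We show that $K=A_rA_{r-1}^{-1}$ can follow any path in $\mathcal F$, and then give a route to $-I$.

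**Following a path.** Fix a compact set $\mathcal C\subset\mathcal F$ on which $\|K\|_2,\|K^{-1}\|_2\le10$. For $K\in\mathcal C$, let $n_1$ and $n_2$ be the matrices $(I-K)S$ and $(K^{-1}-I)S$, scaled to unit Frobenius norm.

Before scaling, the first is invertible and the second is $K^{-1}$ times the first. So $n_1=n_2$ would make $K$ a positive multiple of $I$. By compactness in $(K,S)$, the norm of $e=n_1-n_2$ is bounded below.

Any matrix $Y$ splits as $Y_1+Y_2$, where
$$Y_{1}=\frac Y2+\frac{2\|Y\|_F}{\|e\|_F^2}\,e,\qquad Y_2=\frac Y2-\frac{2\|Y\|_F}{\|e\|_F^2}\,e.$$
For $a=1,2$, we have $\langle Y_a,n_a\rangle\ge\|Y\|_F/2$ and $\|Y_a\|_F=O(\|Y\|_F)$. Moreover,
$$\langle K^\dagger Y_1,(K^{-1}-I)S\rangle=\langle Y_1,(I-K)S\rangle,$$
$$\langle Y_2(S^{-1}KS)^{-\dagger},(I-K)S\rangle=\langle Y_2,(K^{-1}-I)S\rangle.$$
Hence Lemma 5.1 applies to both pairs on the left, with one $\alpha=\alpha(\mathcal C,\kappa)>0$. If $Y=O(h)$, it gives matrices $Q_1,Q_2$ with entries $O(h)$ for which the right sides of (9) and (10) equal $Y_1$ and $Y_2$.

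Suppose that the error is at most $h^2$ and $\|K'-K\|_2\le2h$. Take $Y=(K'K^{-1}-I)S$ and perform the two moves. The first changes $K$ by $O(h)$, which alters the effect of the second by $O(h^2)$. Since $\gamma\le h^2$, we arrive at $K'+O(h^2)$ with error $O(h^2)$. A bounded wait restores error $h^2$, and changes $K$ by a further $O(h^2)$.

Now mark points at spacing at most $h$ along a path in the interior of $\mathcal C$, and always aim at the next point. For small $h$, every landing is within $O(h^2)\le h$ of its target, so the deviations do not accumulate. A path of bounded length takes $O(1/h)$ half-steps.

**The route for even $k$.** The ball $\|K-I-\varphi J\|_2\le\varphi/2$ lies in $\mathcal F$. Indeed, on this ball $\|K-I\|_2\le3/4$, $\sigma_{\min}(K-I)\ge\varphi/2$, and $K_{12}\ne0$.

Move in a straight line to $I+\varphi J$. Regard each $2\times2$ block as a complex number, and move the blocks along the segments $1+\mathrm i\varphi\to\mathrm i\to-1$. This path stays in $\mathcal F$ and ends at $-I$.

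**The route for odd $k$.** The same path, with the last entry held fixed, ends at $\operatorname{diag}(-I_{k-1},1+\varphi)$. Continue in a straight line to
$$K_*=\operatorname{diag}(-2I_{k-2},\,-\tfrac12,\,2).$$

The determinant must change sign, so we make one jump. Normalize $A_r=I$, and use $q^s\equiv1/2$ in a $V$-update of thread $r$. Lemma A.1 gives
$$y_j=(I+K_*^{-2})^{-1}(I+K_*^{-1})w_j+O(h^2).$$
With error $O(h^2)$, the new relative gauge is therefore
$$(I+K_*)^{-1}(I+K_*^2)=\operatorname{diag}(-5I_{k-2},\,\tfrac52,\,\tfrac53).$$
After a bounded wait, move in a straight line to $\operatorname{diag}(-I_{k-2},2,2)$. Then move the last block along $2\to2\mathrm i\to-1$. These segments lie in $\mathcal F$ and end at $-I$.

In both cases we reach $K=-I+O(h^2)$. By Note (b) after Definition 4.1, we may take $A_r=-A_{r-1}$, with error $O(h^2)$.

**Choice of $\theta_0$.** All the routes lie in the interior of one compact set $\mathcal C$, determined by $k$ and $\varphi_1$. The constant $\varphi_1$ was obtained using only $\alpha=1/32$, so it does not change when $\theta_0$ is decreased. We may therefore set
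$$\theta_0=\min\big\{\theta_{1/32},\ \theta_{\alpha(\mathcal C,\kappa)},\ \beta/(2R^2)\big\}.\qquad∎$$

### C.4 Writing

*Proof of Lemma 5.4.* The attainable vectors form a compact convex set. Its support function at a unit vector $a$ is $\operatorname{avg}_i|\langle f_i,a\rangle||M_{ij}|$.

Put $\theta=\beta/(2R^2)$. Since $\|w_j\|\ge\beta/\kappa$, condition 3 of Definition 2.5 shows that $|M_{ij}|\ge\theta\beta/\kappa$ for all but $m/(2R^2)$ indices. The exceptional indices contribute at most $1/2$ to $\operatorname{avg}_i\langle f_i,a\rangle^2=1$. The others therefore contribute at least $1/(2R)$ to $\operatorname{avg}_i|\langle f_i,a\rangle|$.

So the support function is at least $\theta\beta/(2\kappa R)=c_0$ in every direction, and the set contains the ball of radius $c_0$. For the transposed statement, use $M_{ij}=\langle Su_i,v_j\rangle$ and $\|Su_i\|\ge\beta/\kappa$. ∎
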